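# An adapted line search for the Newton method in scalar convex stochastic control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex stochastic control problems in a general filtration, with a real-valued state driven by a linear ODE with random coefficients. For strongly convex costs with bounded and Lipschitz second derivatives, Gobet and Grangereau proved that a damped Newton method converges in the supremum norm, quadratically after a first phase. Their bound on the length of that phase is linear in the initial gradient and polynomial in the conditioning. Under the same assumptions, we shorten the first phase by letting the step length be an adapted process, computed from one scalar Backward Stochastic Differential Equation (BSDE).

On average, a scenario then goes through $O((1+\chi)\mathcal K^3)$ iterations before quadratic convergence begins. Here $\chi$ bounds the mixed derivative of the running cost, and $\mathcal K$ is $1+\chi$ plus the logarithms of the other constants. For separable running costs $g(u)+f(x)$, this is polylogarithmic in all the data. The worst-case count is polynomial in the conditioning and polylogarithmic in the remaining data.

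The line search itself needs no derivatives. For separable convex Lipschitz costs and bounded controls, it reaches accuracy $\varepsilon$ with $O(\log^3(1/\varepsilon))$ BSDEs. We apply it to heterogeneous batteries with hard power and capacity limits. Conditional expectations and pointwise minimizations are taken to be exact throughout.

## 1 Introduction

This paper is about how long the Newton method takes to reach its quadratic regime on problems of the form

$$\left.\begin{aligned}&\mathcal J(u):=\mathbb E\Big[\int_0^T l(t,u_t,X^u_t)\,dt+\Psi(X^u_T)\Big]\\&\text{s.t. } X^u_t=x_0+\int_0^t\alpha_su_s\,ds\end{aligned}\right\}\longrightarrow\min_u .\tag{1.1}$$

The state and the control are real-valued, the data $l,\Psi,\alpha$ are random, and the filtration is arbitrary.

**State of the art.** Gobet and Grangereau [GG22] introduced the Newton method for (1.1). Each step solves a Riccati BSDE and a linear BSDE. Their main result, Theorem 3.15, gives global and eventually quadratic convergence in the supremum norm, for a line search that backtracks on the supremum norm of the gradient. Feng and Zhang [FZ26] prove local quadratic convergence for deterministic nonlinear dynamics. The globalized semismooth Newton method of [DGHS26] converges linearly in a Hilbert space, at a rate governed by the condition number. The rates known for successive approximations [KŠS21] and policy gradients [RSZ23] also depend on smoothness constants.

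In discrete time with stagewise independent noise, dual dynamic programming handles nonsmooth costs, with bounds that grow like a power of $1/\varepsilon$ and with the number of stages; see [Lan22, Lec26].

**Preliminary on the damped phase.** For self-concordant functions, the length of the damped phase does not depend on the conditioning [NN94]. For general smooth strongly convex functions in high dimension, a power of the data is unavoidable for deterministic black-box second-order methods [ASS19]. A logarithmic bound must therefore use the structure of (1.1).

In the normalization of Section 2, let $\Lambda$ bound the second derivatives of the costs and let $L$ be their Lipschitz constant. Let $\chi\le\Lambda$ bound $|l''_{ux}|$, and let $g_0$ be the supremum norm of the initial gradient. The proof of [GG22, Theorem 3.15] bounds the first phase by $O(1+Lg_0M^2)$, where $M$ bounds the inverse Hessian in the supremum norm. One may take $M=16\Lambda^2e^{6\chi}$.

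**Our contributions.** Set
$$\mathcal K:=1+\chi+\log\Lambda+\log(1+Lg_0).$$
Under the assumptions of [GG22, Theorem 3.15], Theorem 3.5 keeps global and quadratic convergence in the supremum norm, and changes the bound on the first phase as follows.

| Method | Iterations before the quadratic regime |
|---|---|
| [GG22] | $O(1+Lg_0\Lambda^4e^{12\chi})$ |
| Theorem 3.5, mean over scenarios | $O((1+\chi)\mathcal K^3)$ |
| Theorem 3.5, worst case | $O((1+\chi)\mathcal K^3+\Lambda^3+\Lambda\mathcal K)$ |

The last two lines differ because some iterations are carried out only on an event of small probability. Our method requires upper bounds on $\Lambda,L,\chi$ as inputs. Example 3.7 shows that the algorithm of [GG22] can really need $\Lambda/10$ iterations where our mean count is $O(\log^3\Lambda)$.

The main ingredient, Theorem 3.3, also covers Lipschitz costs and control constraints, and needs no strong convexity when the running cost is separable. Corollary 4.1 uses it to enforce state constraints for a fleet of batteries.

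Several ideas come from elsewhere. Moves by a constant $\pm\delta$ at dyadic scales are classical in convex network optimization [HS90, KS09]. So is the proof of geometric progress by splitting the optimal move into pieces [Wei74]. Replacing a drift by jumps is the Markov chain approximation of [KD01], and reducing a two-state problem to one BSDE follows [HJ07]. To our knowledge the new step is Proposition 3.2: in continuous time and in any filtration, logarithmically many two-state problems control the optimality gap.

**Organization of the paper.** Section 2 gives the assumptions and the local theory. Section 3 presents the line search and the main results. Section 4 treats the application, and Section 5 contains the longer proofs.

**Notations.**

▷ *Probability.* The space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfies the usual conditions, and $\mathbb E_t:=\mathbb E[\,\cdot\,|\mathcal F_t]$. Conditional expectations are taken càdlàg. Inequalities between processes hold $d\mathbb P\otimes dt$-a.e. Our algorithms make random draws on a separate probability space, and $\bar{\mathbb P},\bar{\mathbb E}$ include these draws.

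▷ *Spaces.* $\mathbb H^2$ and $\mathbb H^\infty$ are the spaces of predictable processes in $L^2(d\mathbb P\otimes dt)$ and $L^\infty(d\mathbb P\otimes dt)$, with norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$. For $v\in\mathbb H^2$,
$$\xi^v_t:=\int_0^t\alpha_sv_s\,ds,\qquad [v]_t:=\Big(\mathbb E_t\int_t^Tv_s^2\,ds\Big)^{1/2}.$$

▷ *Constants.* In our results, the constants in $O(\cdot)$ are absolute.

## 2 Control problem: assumptions and local estimates

### 2.1 Setting and assumptions

Throughout, $\alpha\in\mathbb H^\infty$, and $x_0$ is bounded and $\mathcal F_0$-measurable. The cost $l$ is real-valued, predictable in $(t,\omega)$ and convex in $(u,x)$. The cost $\Psi$ is real-valued, $\mathcal F_T$-measurable and convex in $x$. Both $l(\cdot,0,x_0)$ and $\Psi(x_0)$ are integrable.

If $|\alpha|\le a$, we rescale time and state, replacing the costs by $l(Tt,u,aTx)$ and $\Psi(aTx)/T$. From now on,
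$$T=1,\qquad|\alpha|\le1 .$$
We use two sets of assumptions.

**(Smooth)** The costs are $C^2$, with bounded first derivatives at $(0,x_0)$. Their Hessians have norm at most $\Lambda$. Each second partial derivative is $L$-Lipschitz for the maximum norm, with $L>0$. Moreover $|l''_{ux}|\le\chi\le\Lambda$, $l''_{uu}\ge1$, and $\mathcal J$ is $1$-strongly convex on $\mathbb H^2$.

**(Lip)** Controls belong to $\mathcal U:=\{u\in\mathbb H^2:u_t\in U_t\}$, where $U_t\subset[-R,R]$ is a nonempty closed interval with predictable endpoints. On $\{|u|\le R,\ |x-x_0|\le2R\}$, the costs are $G$-Lipschitz in each variable and
$$|l(t,u+v,x+z)-l(t,u+v,x)-l(t,u,x+z)+l(t,u,x)|\le\chi\mu|v||z|.\tag{2.1}$$
Here $\chi,\mu\ge0$, and $\mathcal J$ is $\mu$-strongly convex on $\mathcal U$.

For separable costs $l=g(t,u)+f(t,x)$, inequality (2.1) holds with $\chi=\mu=0$.

**Remark 2.1.** The hypotheses of [GG22, Theorem 3.15] give (Smooth) once the costs are divided by a number $\mu>0$ such that $l''_{uu}\ge\mu$ and $\mathcal J$ is $\mu$-strongly convex. If $l-\mu u^2/2$ is convex, this $\mu$ works. If one only knows that $l''_{uu}\ge\mu_0>0$, the second variation of $\mathcal J$ dominates $\mu_0\|v+l''_{ux}\xi^v/l''_{uu}\|_2^2$. Gronwall's lemma then gives the smaller value $\mu=\mu_0\exp(-2\|l''_{ux}\|_\infty/\mu_0)$. In the original units, $\chi=aT\|l''_{ux}\|_\infty/\mu$.

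### 2.2 Derivatives and local quadratic convergence

Assume (Smooth), and let $u^*$ be the minimizer of $\mathcal J$ on $\mathbb H^2$. By [GG22, Proposition 2.5],
$$\nabla\mathcal J(u)_t=l'_u(t,u_t,X^u_t)+\alpha_tY^u_{t-},\qquad Y^u_t:=\mathbb E_t\Big[\Psi'(X^u_1)+\int_t^1l'_x(s,u_s,X^u_s)\,ds\Big].$$
Given $u,w\in\mathbb H^2$, let $\bar l_{uu},\bar l_{ux},\bar l_{xx},\bar\Psi$ be the averages of the second derivatives along the segment from $(u,X^u)$ to $(w,X^w)$. Define
$$(\mathcal H_{u,w}v)_t:=\bar l_{uu}v_t+\bar l_{ux}\xi^v_t+\alpha_ty_{t-},\qquad y_t:=\mathbb E_t\Big[\bar\Psi\xi^v_1+\int_t^1(\bar l_{ux}v+\bar l_{xx}\xi^v)\,ds\Big].\tag{2.2}$$
Then $\mathcal H_{u,u}=\nabla^2\mathcal J(u)$ and $\nabla\mathcal J(w)-\nabla\mathcal J(u)=\mathcal H_{u,w}(w-u)$. Since $|\xi^v_s|\le|\xi^v_t|+\int_t^1|v|$ for $s\ge t$, we have
$$\Lambda|\xi^v_t|+|y_t|\le3\Lambda\big(|\xi^v_t|+[v]_t\big).\tag{2.3}$$

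**Lemma 2.2** ([GG22, Lemmas 3.5, 3.6 and Theorem 3.7]). *Let $A,B,C,a,b\in\mathbb H^\infty$ with $B\le0\le C$, and let $\Gamma\ge0$ be bounded and $\mathcal F_1$-measurable. The system*
$$\xi_t=\int_0^t(A\xi+By+a)\,ds,\qquad y_t=\mathbb E_t\Big[\Gamma\xi_1+\int_t^1(C\xi+Ay+b)\,ds\Big]$$
*has a unique solution with square-integrable suprema. It satisfies $y=P\xi+\Pi$, where*
$$0\le P\le e^{2\|A\|_\infty}(\|\Gamma\|_\infty+\|C\|_\infty),\qquad\Pi_t=\mathbb E_t\int_t^1(a_sP_s+b_s)\,e^{\int_t^s(A+BP)\,dr}ds .$$

**Lemma 2.3.** *Assume (Smooth) and set $M:=16\Lambda^2e^{6\chi}$.*

1. *On $\mathbb H^2$, the operator $\mathcal H_{u,w}$ is self-adjoint, with spectrum in $[1,3\Lambda]$.*
2. *On $\mathbb H^\infty$, we have $\|\mathcal H_{u,w}\|\le5\Lambda$, $\ \|\mathcal H_{u,w}-\mathcal H_{u,u}\|\le\frac52L\|w-u\|_\infty$ and $\|\mathcal H_{u,w}^{-1}\|\le M$.*
3. *For $u\in\mathbb H^\infty$, we have $\|u-u^*\|_\infty\le M\|\nabla\mathcal J(u)\|_\infty$.*

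*Proof.* The operator $\mathcal H_{u,w}$ is an average of Hessians of $\mathcal J$. Their quadratic forms lie between $\|v\|_2^2$ and $\Lambda(\|v\|_2^2+\|\xi^v\|_2^2+\mathbb E|\xi^v_1|^2)\le3\Lambda\|v\|_2^2$. This proves 1. The first two bounds in 2 follow by estimating the five terms in (2.2).

Now let $\mathcal H_{u,w}v=f$ with $|f|\le1$. Eliminating $v$ shows that $(\xi^v,y)$ solves the system of Lemma 2.2, with $\Gamma=\bar\Psi$ and
$$(A,B,C,a,b)=\frac1{\bar l_{uu}}\big(-\alpha\bar l_{ux},\ -\alpha^2,\ \bar l_{uu}\bar l_{xx}-\bar l_{ux}^2,\ \alpha f,\ \bar l_{ux}f\big).$$
We have $|A|\le\chi$ and $A+BP\le\chi$. We obtain in turn $P\le2\Lambda e^{2\chi}$, $|\Pi|\le3\Lambda e^{3\chi}$ and $|\xi^v|\le4\Lambda e^{4\chi}$. Hence $|v|\le1+(\Lambda+P)|\xi^v|+|\Pi|\le M$. Point 3 follows from $\nabla\mathcal J(u)=\mathcal H_{u,u^*}(u-u^*)$. □

**Proposition 2.4.** *Assume (Smooth) and set $\eta:=1/(5LM^2)$. Let $\hat u^{(0)}\in\mathbb H^\infty$ satisfy $\|\nabla\mathcal J(\hat u^{(0)})\|_\infty\le\eta$. Then the full Newton iterates $\hat u^{(k)}$ satisfy*
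$$\|\hat u^{(k+1)}-u^*\|_\infty\le\tfrac52LM\|\hat u^{(k)}-u^*\|_\infty^2,\qquad\|\hat u^{(k)}-u^*\|_\infty\le2M\eta\,2^{-2^k}.\tag{2.4}$$

*Proof.* Let $w=u-\mathcal H_{u,u}^{-1}\nabla\mathcal J(u)$. Then
$$w-u^*=\mathcal H_{u,u}^{-1}(\mathcal H_{u,u}-\mathcal H_{u,u^*})(u-u^*),\qquad\nabla\mathcal J(w)=(\mathcal H_{u,w}-\mathcal H_{u,u})(w-u).$$
The first identity gives the first bound. The second gives $\|\nabla\mathcal J(w)\|_\infty\le\|\nabla\mathcal J(u)\|_\infty^2/(2\eta)$. We conclude by induction and point 3 of Lemma 2.3. □

## 3 The Newton method with an adapted line search

### 3.1 Definition and interpretation of the line search

Assume (Lip). Fix $u\in\mathcal U$, write $X=X^u$, and let $0<|\delta|\le R$. We look for a new state $X+\delta\sigma$, where the step length $\sigma$ is an adapted process with values in $[0,1]$. Set
$$\ell^i_t(v):=l(t,u_t+v,X_t+i\delta)-l(t,u_t,X_t)\quad(i=0,1),\qquad B^\Psi(z):=\Psi(X_1+z)-\Psi(X_1),$$
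$$V^0_t:=\{v\in U_t-u_t:\alpha_tv/\delta\ge0\},\qquad V^1_t:=\{v\in U_t-u_t:\alpha_tv/\delta\le0\}.$$
Both sets are compact intervals containing $0$. A predictable pair $(v^0,v^1)$ with $v^i_t\in V^i_t$ is called *admissible for $\delta$*. It drives the linear ODE
$$\delta\dot\sigma_t=\alpha_t\big((1-\sigma_t)v^0_t+\sigma_tv^1_t\big).\tag{3.1}$$
By the sign conditions, (3.1) preserves $[0,1]$, and the distance between two solutions is nonincreasing. For a solution $\sigma$, define
$$Q_\delta(v^0,v^1;\sigma):=\mathbb E\Big[\int_0^1\big((1-\sigma_t)\ell^0_t(v^0_t)+\sigma_t\ell^1_t(v^1_t)\big)dt+\sigma_1B^\Psi(\delta)\Big].$$
One can read $\sigma_t$ as the probability that a system switching between the paths $X$ and $X+\delta$ is on the second one. Then $Q_\delta$ is the extra cost of that system.

To minimize it, we introduce $H^i_t(y):=\min_{v\in V^i_t}\{\ell^i_t(v)+\alpha_tvy\}$ and the scalar BSDE
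$$Y_t=\frac1\delta\,\mathbb E_t\Big[B^\Psi(\delta)+\int_t^1\big(H^1_s(Y_s)-H^0_s(Y_s)\big)ds\Big].\tag{3.2}$$
The driver is Lipschitz and the data are bounded, so Picard iteration gives a unique bounded solution. We call
$$D_\delta(u):=-\mathbb E\int_0^1H^0_t(Y_t)\,dt\ \ge0$$
the *decrement at scale $\delta$*.

> **Algorithm 1** (Adapted line search). Inputs: $u\in\mathcal U$, a scale $\delta$, a tolerance $\epsilon\ge0$.
> 1. Compute an adapted càdlàg $\hat Y$ with $\|\hat Y-Y\|_\infty\le\epsilon$.
> 2. Let $v^i_t$ be the smallest minimizer in $H^i_t(\hat Y_{t-})$. These processes are predictable.
> 3. Solve (3.1) with $\sigma_0=0$, and return $u^+:=u+(1-\sigma)v^0+\sigma v^1$.

**Lemma 3.1.** *Assume (Lip). For every admissible pair, $Q_\delta(v^0,v^1;\sigma)\ge-D_\delta(u)$ if $\sigma_0=0$. The output of Algorithm 1 belongs to $\mathcal U$ and satisfies*
$$\mathcal J(u^+)\le\mathcal J(u)-D_\delta(u)+2R\epsilon .$$

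*Proof.* The process $\sigma$ is continuous with finite variation, and the martingale part of $Y$ is bounded. Integration by parts applied to $\delta\sigma Y$ gives
$$Q_\delta(v^0,v^1;\sigma)=-D_\delta(u)+\mathbb E\int_0^1\big((1-\sigma_t)e^0_t+\sigma_te^1_t\big)dt,$$
where $e^i:=\ell^i(v^i)+\alpha v^iY-H^i(Y)\ge0$. This proves the first claim.

For the pair chosen by the algorithm, $e^i\le2R\epsilon$, because $V^i_t$ has length at most $2R$. Finally,
$$(u^+,X^{u^+})=(1-\sigma)(u+v^0,X)+\sigma(u+v^1,X+\delta).$$
By convexity, $u^+\in\mathcal U$ and $\mathcal J(u^+)-\mathcal J(u)\le Q_\delta(v^0,v^1;\sigma)$. □

### 3.2 Convergence of the line search without smoothness

For an integer $K\ge1$, let
$$\Delta_K:=\{\pm2^{-j}R/K:\ 0\le j\le K\},\qquad\epsilon_K:=\frac{G\,2^{-K}}{5K^2}.$$
The next inequality is the core of the paper. It is proved in Section 5.1.

**Proposition 3.2.** *Assume (Lip). For all $u,w\in\mathcal U$,*
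$$\mathcal J(u)-\mathcal J(w)\le(2K+1)\sum_{\delta\in\Delta_K}D_\delta(u)+\chi\mu\|w-u\|_2^2+52\,GR\,2^{-K}.\tag{3.3}$$

**Theorem 3.3.** *Assume (Lip) and let $u^{(0)}\in\mathcal U$. Iterate Algorithm 1 with tolerance at most $\epsilon_K$, drawing the scales independently and uniformly in $\Delta_K$. Then, for all $k\ge24(1+4\chi)K^3$,*
$$\bar{\mathbb E}\,\mathcal J(u^{(k)})-\min_{\mathcal U}\mathcal J\le120(1+4\chi)\,GR\,2^{-K}.$$
*If each iteration instead tries all scales and keeps the lowest cost, the bound holds without expectation.*

In particular, for separable costs, $O(\log^3(2+GR/\varepsilon))$ iterations give expected accuracy $\varepsilon$.

*Proof.* The set $\mathcal U$ is convex, closed and bounded in $\mathbb H^2$, and $\mathcal J$ is convex and continuous on it. Hence there is a minimizer $u^\circ$. Put $\mathcal E(u):=\mathcal J(u)-\mathcal J(u^\circ)\le6GR$.

Let $\theta:=1/(1+4\chi)$ and $w:=u+\theta(u^\circ-u)$. Convexity gives $\mathcal J(u)-\mathcal J(w)\ge\theta\mathcal E(u)$. Strong convexity gives $\chi\mu\|w-u\|_2^2\le2\chi\theta^2\mathcal E(u)\le\theta\mathcal E(u)/2$. By (3.3),
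$$\mathcal E(u)\le2(1+4\chi)\Big((2K+1)\sum_{\delta\in\Delta_K}D_\delta(u)+52\,GR\,2^{-K}\Big).\tag{3.4}$$
Set $q:=1/(24(1+4\chi)K^2)$ and $\rho:=(1+4\chi)GR\,2^{-K}$. Since $(2K+1)|\Delta_K|\le12K^2$, the average decrement over $\Delta_K$ is at least $q(\mathcal E(u)-104\rho)$. Also $2R\epsilon_K\le10q\rho$. Lemma 3.1 yields
$$\bar{\mathbb E}\,\mathcal E(u^{(k+1)})\le(1-q)\,\bar{\mathbb E}\,\mathcal E(u^{(k)})+114q\rho .$$
Therefore $\bar{\mathbb E}\,\mathcal E(u^{(k)})\le6GRe^{-qk}+114\rho$, which is at most $120\rho$ when $qk\ge K$. For the last claim, the best scale does at least as well as the average. □

Inequality (3.4) is also a computable stopping criterion.

The driver of (3.2) has a large Lipschitz constant when $\delta$ is small. The next result, proved in Section 5.2, shows that this stiffness costs only logarithmic factors.

**Proposition 3.4.** *Assume (Lip) and let $\delta\in\Delta_K$. Step 1 of Algorithm 1 can be carried out with tolerance $\epsilon_K$ by solving $O(K^2)$ scalar linear BSDEs, whose coefficients are computed pointwise in $(t,\omega)$.*

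### 3.3 Global convergence of the Newton method

Assume (Smooth). Let $u^{(0)}\in\mathbb H^\infty$ and $g_0:=\|\nabla\mathcal J(u^{(0)})\|_\infty$.

We first center the problem. Take $(u^{(0)},X^{u^{(0)}})$ as the origin, subtract from $l$ and $\Psi$ their first-order expansions there, and add $\nabla\mathcal J(u^{(0)})_t\,u$ to $l$. The new functional is $\mathcal J(u^{(0)}+\cdot)-\mathcal J(u^{(0)})$, and the constants $\Lambda,L,\chi$ are unchanged. We may thus assume
$$u^{(0)}=0,\quad x_0=0,\quad l'_x(t,0,0)=\Psi'(0)=0,\quad|l'_u(t,0,0)|\le g_0 .$$
If $g_0\le\eta$, Proposition 2.4 applies at once. Suppose $g_0>\eta$. For $p\in(0,1)$, set
$$R:=Mg_0,\qquad\zeta:=\frac{\eta}{18\Lambda^2},\qquad K:=\Big\lceil23+\log_2\frac{\Lambda^7R^2}{p\,\eta^2}\Big\rceil,$$
$$N_1:=\lceil24(1+4\chi)K^3\rceil,\qquad N_2:=\Big\lceil6\Lambda\Big(42\Lambda^2+\log\frac{49\Lambda^2R}{\eta}\Big)\Big\rceil .$$
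Then (Lip) holds with $U_t=[-R,R]$, $G=4\Lambda R$ and $\mu=1$. Moreover $u^*\in\mathcal U$ by Lemma 2.3.

> **Algorithm 2** (Newton method with adapted line search).
> 1. Run $N_1$ iterations of Theorem 3.3 from $u^{(0)}$, and call the result $u$.
> 2. Compute $g:=\nabla\mathcal J(u)$, $\ Z_t:=\mathbb E_t\int_0^1g_s^2\,ds$ and $\tau:=\inf\{t:Z_t>\zeta^2\}\wedge1$. On $[0,\tau]$, let $w^0_t$ minimize $v\mapsto l(t,v,X^u_t)+\alpha_tY^u_{t-}v$. On $(\tau,1]$, let $w^0:=u$.
> 3. For $0\le j<N_2$, set $w^{j+1}:=w^j-\frac1{3\Lambda}\mathbf 1_{(\tau,1]}\nabla\mathcal J(w^j)$.
> 4. Take full Newton steps from $\hat u^{(0)}:=w^{N_2}$.

The minimization in Step 2 is one iteration of the method of successive approximations [CL82]. Step 3 uses only conditional expectations after time $\tau$ on the event $\{\tau<1\}\in\mathcal F_\tau$, so nothing is computed outside that event. The number of iterations in which a scenario takes part before Step 4 is therefore
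$$k_1:=N_1+1+N_2\mathbf 1_{\{\tau<1\}}.$$
Each of them solves at most two scalar BSDEs.

**Theorem 3.5.** *Assume (Smooth), and let $u^{(0)}\in\mathbb H^\infty$ with $g_0>\eta$.*

1. *For every outcome of the draws, $\|\nabla\mathcal J(\hat u^{(0)})\|_\infty\le\eta$. The iterates of Step 4 converge quadratically to $u^*$ in $\mathbb H^\infty$, with the estimates (2.4).*
2. *We have $\bar{\mathbb P}(k_1>N_1+1)\le p$, and*
$$N_1=O\big((1+\chi)(\mathcal K+\log\tfrac1p)^3\big),\qquad N_2=O(\Lambda^3+\Lambda\mathcal K).$$
3. *For $p=1/N_2$,*
$$\bar{\mathbb E}\,k_1=O\big((1+\chi)\mathcal K^3\big),\qquad\text{and always}\quad k_1=O\big((1+\chi)\mathcal K^3+\Lambda^3+\Lambda\mathcal K\big).$$

The passage from mean square to the supremum norm is the object of the next lemma, proved in Section 5.3.

**Lemma 3.6.** *Started from any $u$ with $\|u\|_\infty\le R$, Steps 2 and 3 give $w^{N_2}\in\mathbb H^\infty$ with $\|\nabla\mathcal J(w^{N_2})\|_\infty\le\eta$.*

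*Proof of Theorem 3.5.* Point 1 follows from Lemma 3.6 and Proposition 2.4.

The gradient is $3\Lambda$-Lipschitz on $\mathbb H^2$, so $\|g\|_2^2\le6\Lambda(\mathcal J(u)-\mathcal J(u^*))$. Theorem 3.3 and $1+4\chi\le5\Lambda$ give
$$\bar{\mathbb E}\|g\|_2^2\le14400\,\Lambda^3R^2\,2^{-K}.$$
For each outcome of the draws, Doob's inequality gives $\mathbb P(\tau<1)\le\|g\|_2^2/\zeta^2$. Hence
$$\bar{\mathbb P}(\tau<1)\le2^{23}\Lambda^7(R/\eta)^2\,2^{-K}\le p .$$
Since $R/\eta=5Lg_0M^3$, we have $\log(R/\eta)=O(\mathcal K)$. This proves point 2.

For $p=1/N_2$, we have $\bar{\mathbb E}\,k_1\le N_1+2$ and $\log(1/p)=O(\mathcal K)$. This proves point 3. □

If only the worst case matters, Step 1 can be omitted. By Lemma 3.6, the quadratic regime then starts after $N_2+1=O(\Lambda^3+\Lambda\log(1+Lg_0))$ iterations.

The next example shows that the line search of [GG22] cannot achieve a polylogarithmic count.

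**Example 3.7** (A penalized capacity). Let $\vartheta$ be $\mathcal F_0$-measurable and uniform on $[0,\frac12]$. Take $\alpha=1$, $x_0=0$, $l=\frac12(u-1)^2$, $\Psi(0)=0$ and
$$\Psi'(x)=\varphi(\Lambda(x-\vartheta)),\qquad\varphi(z):=\int_0^z\min(y^+,1)\,dy\ \ge z-\tfrac12,$$
with $\Lambda\ge2$. Then (Smooth) holds with $\chi=0$ and $L=\Lambda^2$, and $g_0=1$ for $u^{(0)}=0$. Theorem 3.5 gives $\bar{\mathbb E}\,k_1=O(\log^3\Lambda)$.

Now damp the Newton method with any deterministic step lengths $\sigma_k\in(0,1]$ that do not increase $\|\nabla\mathcal J\|_\infty$, as in [GG22]. The iterates are constant in time, with gradient $u-1+\varphi(\Lambda(u-\vartheta))$. Let $m_0:=0$ and $m_{k+1}:=m_k+\sigma_k(1-m_k)$. By induction, $u^{(k)}=m_k$ and $u^{(k+1)}=m_{k+1}$ on $\{\vartheta\ge m_k\}$.

Suppose $m_k<\frac12$. Letting $\vartheta\downarrow m_k$ in the bound $\nabla\mathcal J(u^{(k+1)})\le1$ gives $m_{k+1}-m_k\le5/(2\Lambda)$. So $m_k\le\frac14$ for all $k\le\Lambda/10$. During all these iterations, $|\nabla\mathcal J(u^{(k)})|\ge\frac34$ on the event $\{\vartheta\ge\frac14\}$, which has probability $\frac12$.

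## 4 Application: batteries with power and capacity limits

### 4.1 Problem setting

In [GG22, Section 4], the batteries are identical and their limits are not enforced. We consider $n$ different batteries, with states of charge
$$X^i_t=x^i_0+\int_0^t\alpha^i_su^i_s\,ds,\qquad|\alpha^i|\le1,\qquad x^i_0\in[m,1-m],\quad m>0.$$
The constraints are $X^i_t\in[0,1]$ and $u^i_t\in U^i_t$, where $U^i_t\subset[-R,R]$ is as in (Lip) and contains $0$. With $\bar u:=\frac1n\sum_iu^i$, the cost is
$$\mathcal J(u):=\mathbb E\Big[\int_0^1\Big(\frac1n\sum_i\big(g^i_t(u^i_t)+f^i_t(X^i_t)\big)+\mathcal L_t(\bar u_t)\Big)dt+\frac1n\sum_i\Psi^i(X^i_1)\Big].$$
All data are measurable as in Section 2.1. The costs are convex, bounded at $0$, and $G$-Lipschitz on $[-2R,1+2R]$. The $g^i$ are $\mu$-strongly convex with $\mu>0$. The imbalance cost $\mathcal L$ has a $\lambda$-Lipschitz derivative, and no other differentiability is required.

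### 4.2 Solving the constrained problem

For $0<\varepsilon\le GR$, put
$$\theta:=\frac{\varepsilon}{8GR},\quad\Theta:=\frac{8GR^2}{(\theta m)^2},\quad G':=2G+2\lambda R+\Theta,\quad K:=\Big\lceil\log_2\frac{240(1+2\lambda/\mu)G'R}{\varepsilon}\Big\rceil .$$

**Corollary 4.1.** *In this setting, $\lceil24(1+2\lambda/\mu)K^3\rceil$ iterations, each solving one scalar BSDE per battery, produce controls that satisfy all constraints almost surely. Their cost, averaged over the draws, is within $\varepsilon$ of the constrained infimum. The number of iterations does not depend on $n$.*

*Proof.* **Penalization.** Drop the state constraints and add $\Theta\operatorname{dist}(x,[\theta m,1-\theta m])$ to each $f^i$. Call the new cost $\mathcal J_\Theta$. Changing one control by at most $\rho$ uniformly in time changes the unpenalized pathwise cost by at most $4G\rho/n$. If $w$ satisfies the constraints, then $(1-\theta)w$ pays no penalty. Hence $\min\mathcal J_\Theta$ exceeds the constrained infimum by at most $4G\theta R=\varepsilon/2$.

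**Iteration.** At the current point $u$, give battery $i$ its penalized state cost and the control cost
$$w\mapsto g^i_t(w)+\mathcal L'_t(\bar u_t)(w-u^i_t)+\tfrac\lambda2(w-u^i_t)^2 .$$
These $n$ problems are separable and satisfy (Lip) with constant $G'$. Apply Algorithm 1 to each of them, with a common random scale.

Let $\hat{\mathcal J}$ be the mean of their costs plus $\mathbb E\int_0^1\mathcal L_t(\bar u_t)dt$, and write $\|v\|^2:=\frac1n\sum_i\|v^i\|_2^2$. Then
$$\mathcal J_\Theta(w)\le\hat{\mathcal J}(w)\le\mathcal J_\Theta(w)+\tfrac\lambda2\|w-u\|^2 .$$
Averaging over $i$, the descent estimate of Lemma 3.1 and inequality (3.3) hold for $\mathcal J_\Theta$, with the mean decrements and with $\chi\mu=\lambda/2$. The proof of Theorem 3.3 therefore applies. It gives $\bar{\mathbb E}\,\mathcal J_\Theta(u)\le\min\mathcal J_\Theta+\varepsilon/2$ for the last iterate $u$.

**Feasibility.** Switch each battery off when its state first reaches $\{0,1\}$, and call the result $\hat u$. It satisfies all constraints. Each switch-off adds at most $4GR/n$ to the unpenalized pathwise cost. The state moves at speed at most $R$, so that battery has already paid a penalty of at least $\Theta(\theta m)^2/(2Rn)=4GR/n$. Thus $\mathcal J(\hat u)\le\mathcal J_\Theta(u)$. □

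## 5 Proofs

### 5.1 Proof of Proposition 3.2

Write $c:=2K+1$, $\gamma:=\chi\mu$ and $D_\delta:=D_\delta(u)$. Call $v$ *feasible* if $u+v\in\mathcal U$. Set
$$A_t(v):=l(t,u_t+v,X_t)-l(t,u_t,X_t),\qquad B_t(z):=l(t,u_t,X_t+z)-l(t,u_t,X_t),$$
$$\mathcal S(v):=\mathbb E\Big[\int_0^1\big(A_t(v_t)+B_t(\xi^v_t)\big)dt+B^\Psi(\xi^v_1)\Big].$$
The functions $A_t,B_t,B^\Psi$ are convex and vanish at $0$. We shall halve the bound on the displacement $\xi^{w-u}$ repeatedly, and charge each removed layer to two decrements.

**Step 1: test pairs.** Let $v$ be feasible and $0<|\delta|\le R$. Suppose that $\bar\sigma$ is adapted and absolutely continuous, and that
$$\delta\dot{\bar\sigma}=\alpha\pi v\quad\text{for a predictable }\pi\text{ with }0<\pi\le\min(\bar\sigma,1-\bar\sigma).\tag{5.1}$$
Define
$$(v^0,v^1):=\Big(\frac{\pi v}{1-\bar\sigma},0\Big)\ \text{ if }\alpha v/\delta\ge0,\qquad(v^0,v^1):=\Big(0,\frac{\pi v}{\bar\sigma}\Big)\ \text{ otherwise}.$$
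This pair is admissible for $\delta$, and $\bar\sigma$ solves (3.1). By convexity,
$$(1-\bar\sigma)A(v^0)+\bar\sigma A(v^1)\le\pi A(v).\tag{5.2}$$
With $\nu:=|\delta|\min(\gamma|v|,2G)$, we also have
$$(1-\bar\sigma)\ell^0(v^0)+\bar\sigma\ell^1(v^1)\le\pi\big(A(v)+\nu\big)+\bar\sigma B(\delta).\tag{5.3}$$
When $\alpha v/\delta\ge0$, this follows from (5.2), since $\ell^0=A$ and $\ell^1(0)=B(\delta)$. Otherwise, convexity bounds the left side by $\bar\sigma\ell^1(0)+\pi(\ell^1(v)-\ell^1(0))$, and $\ell^1(v)-\ell^1(0)\le A(v)+\nu$ by (Lip).

Suppose $\bar\sigma_0$ is deterministic. The solution of (3.1) started at $0$ stays within $\bar\sigma_0$ of $\bar\sigma$. Moreover $|\ell^1(v^1)-\ell^0(v^0)|+|B^\Psi(\delta)|\le4GR$. By Lemma 3.1,
$$-D_\delta\le Q_\delta(v^0,v^1;\bar\sigma)+4GR\,\bar\sigma_0.\tag{5.4}$$

**Step 2: a soft truncation.** Let $h(r):=\log(1+e^r)$. Then $0<h'\le\min(1,h)$ and $h(r)\le e^r$. Write
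$$h_\pm:=h(\pm r-K),\qquad s_\pm:=h'(\pm r-K),\qquad\psi(r):=r-h_++h_- .$$
Since $s_++s_-\le h'(r)+h'(-r)=1$, we have $\psi'=1-s_+-s_-\in[0,1]$. The function $\psi$ is odd and tends to $K$ at $+\infty$. Hence $|\psi(r)|\le\min(|r|,K)$.

Let $\delta>0$. Let $B$ be convex with $B(0)=0$, and $G$-Lipschitz on an interval containing $\pm\delta$ and $\delta r$. We claim that
$$B(\delta\psi(r))+h_+B(\delta)+h_-B(-\delta)\le B(\delta r)+2G\delta e^{1-K}.\tag{5.5}$$
By symmetry we may take $r\ge0$, so that $h_+-h_-=r-\psi(r)\ge0$.

- If $r\ge1$, convexity gives $B(\delta\psi(r))+(h_+-h_-)B(\delta)\le B(\delta r)$. The remaining term $h_-(B(\delta)+B(-\delta))$ is at most $2G\delta e^{-K}$.
- If $r<1$, the left side of (5.5) is at most $B(\delta r)+G\delta(h_+-h_-)+G\delta(h_++h_-)$, and $h_+\le e^{1-K}$.

**Step 3: removing one layer.** Let $0<\delta\le R$, and let $v$ be feasible with $|\xi^v|\le2K\delta$. Put $r_t:=\xi^v_t/\delta$ and $v':=\psi'(r)v$. Then $v'$ is feasible and $\xi^{v'}=\delta\psi(r)$. Therefore
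$$|\xi^{v'}|\le\min(|\xi^v|,K\delta),\qquad|v|-|v'|=(s_++s_-)|v| .$$
We claim that
$$\mathcal S(v')-\mathcal S(v)\le c(D_\delta+D_{-\delta})+\gamma\,\mathbb E\int_0^1|\xi^v|(|v|-|v'|)\,dt+30\,GRe^{-K}.\tag{5.6}$$

For the scale $\pm\delta$, take $\bar\sigma:=h_\pm/c$ and $\pi:=s_\pm/c$, evaluated at $r_t$. The ODE in (5.1) holds by the chain rule. The bound on $\pi$ holds because $s_\pm\le\min(1,h_\pm)$ and $h_\pm\le h(K)\le K+1\le c-1$. Also $c\bar\sigma_0=h(-K)\le e^{-K}$. Multiply (5.4) by $c$, use (5.3), and add the two signs:
$$\begin{aligned}-c(D_\delta+D_{-\delta})\le\ &\mathbb E\int_0^1\Big((s_++s_-)(A(v)+\nu)+h_+B(\delta)+h_-B(-\delta)\Big)dt\\&+\mathbb E\big[h_+B^\Psi(\delta)+h_-B^\Psi(-\delta)\big]+8GRe^{-K}.\end{aligned}$$
In the second line, $h_\pm$ is evaluated at $r_1$.

Add $\mathcal S(v')$ to both sides. We use $A(v')\le(1-s_+-s_-)A(v)$, and (5.5) for $B_t$ and for $B^\Psi$. This gives
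$$\mathcal S(v')-c(D_\delta+D_{-\delta})\le\mathcal S(v)+\mathbb E\int_0^1(s_++s_-)\nu\,dt+(8+4e)GRe^{-K}.$$
Where $|r|\ge1$, we have $\delta\le|\xi^v|$, so $(s_++s_-)\nu\le\gamma|\xi^v|(|v|-|v'|)$. Elsewhere, $(s_++s_-)\nu\le4GRe^{1-K}$. Since $8+8e<30$, this proves (5.6).

**Step 4: the last layer.** Under the assumptions of Step 3, we claim that
$$-\mathcal S(v)\le c(D_\delta+D_{-\delta})+(12K+4)G\delta.\tag{5.7}$$
Take $\bar\sigma:=\frac12+\frac{r}{2c}$ and $\pi:=\frac1{2c}$. Then (5.1) holds, because $|r|\le c-1$. Let $(v^0,v^1)$ be the associated pair. Let $\sigma'$ and $\sigma''$ be the solutions of (3.1) started at $0$ and at $1$. By linearity, $\sigma'+\sigma''=2\bar\sigma$.

The swapped pair $(v^1,v^0)$ is admissible for $-\delta$, and its solution started at $0$ is $1-\sigma''$. For both signs, $\ell^1\le A+G\delta$ and $B^\Psi(\pm\delta)\le G\delta$. By Lemma 3.1 and (5.2),
$$\begin{aligned}-D_\delta-D_{-\delta}&\le Q_\delta(v^0,v^1;\sigma')+Q_{-\delta}(v^1,v^0;1-\sigma'')\\&\le2\,\mathbb E\int_0^1\big((1-\bar\sigma)A(v^0)+\bar\sigma A(v^1)\big)dt+4G\delta\\&\le\frac1c\,\mathbb E\int_0^1A(v)\,dt+4G\delta .\end{aligned}$$
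Since $\mathcal S(v)\ge\mathbb E\int_0^1A(v)dt-4KG\delta$, we obtain (5.7).

**Step 5: summation.** Let $\delta_j:=2^{-j}R/K$ and $v_{(0)}:=v:=w-u$. Then $|\xi^v|\le2R=2K\delta_0$. For $j<K$, let $v_{(j+1)}$ be obtained from $v_{(j)}$ by Step 3 at scale $\delta_j$. By induction, $|\xi^{v_{(j)}}|\le\min(|\xi^v|,2K\delta_j)$.

Add (5.6) for $0\le j<K$ and (5.7) for $j=K$. The nonnegative differences $|v_{(j)}|-|v_{(j+1)}|$ telescope, and we get
$$-\mathcal S(v)\le c\sum_{\delta\in\Delta_K}D_\delta+\gamma\,\mathbb E\int_0^1|\xi^v||v|\,dt+\big(30Ke^{-K}+16\cdot2^{-K}\big)GR .$$
Since $K(2/e)^K\le1.2$ for all integers $K\ge1$, the last term is at most $52\,GR\,2^{-K}$. By (2.1),
$$\mathcal J(u)-\mathcal J(w)\le-\mathcal S(v)+\gamma\,\mathbb E\int_0^1|\xi^v||v|\,dt .$$
Finally, $2\int_0^1|\xi^v||v|\,dt\le(\int_0^1|v|\,dt)^2\le\int_0^1v^2dt$. This proves (3.3). □

### 5.2 Proof of Proposition 3.4

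We smooth the driver and follow the smoothed solutions by Newton steps. Combining a maximum principle with a multiplicative bound on the derivative is an idea used for matrix scaling in [CMTV17].

Suppose that a bounded process $E$ solves $E_t=\mathbb E_t[E_1+\int_t^1(\rho_s-k_sE_s)ds]$, where $k\ge0$ is bounded and $|\rho|\le c_1k+c_2$. The explicit solution formula gives
$$\|E\|_\infty\le\|E_1\|_\infty+c_1+c_2.\tag{5.8}$$

Let $F:=(H^1-H^0)/\delta$. The slopes of $H^i$ have the form $\alpha v$ with $v\in V^i$. So $F$ is nonincreasing and $\beta$-Lipschitz, with $\beta:=4K2^K$. Moreover $\|Y_1\|_\infty+\|F(0)\|_\infty\le b:=4GK2^K$. Set $m:=\log(4\beta)$ and $r_0:=4b$.

**Smoothing.** Let $\mathsf E$ denote the average over a variable $S$ with density $\frac12e^{-|s|}$. Then $\beta\,\mathsf E(|S|-m)^+=\frac14$. Hence
$$\mathsf EF_t(r_0(S-m))\ge F_t(0)-b,\qquad\mathsf EF_t(r_0(S+m))\le F_t(0)+b .$$
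By continuity, there is a smallest $z_t\in[-m,m]$ with $|\mathsf EF_t(r_0(z_t+S))-F_t(0)|\le b$, and it is predictable. Put
$$F^r_t(y):=\mathsf EF_t(y+r(z_t+S)),\qquad k^r:=-\partial_yF^r\ge0 .$$
The form of the density gives, for $r>0$,
$$k^r(y')\le e^{|y'-y|/r}k^r(y),\qquad|\partial_rF^r|\le2mk^r+1.\tag{5.9}$$

Let $Y^r$ solve the BSDE with driver $F^r$ and terminal value $Y_1$, so that $Y^0=Y$. By (5.8), $\|Y^{r_0}\|_\infty\le2b=r_0/2$. Linearizing the driver along the segment from $(r,Y^r)$ to $(r',Y^{r'})$, we get from (5.8) and (5.9)
$$\|Y^r-Y^{r'}\|_\infty\le3m|r-r'| .$$

**Newton steps.** Suppose $\|\hat Y-Y^r\|_\infty\le r/2$. Let $\hat Y'$ solve the linear BSDE with terminal value $Y_1$ and driver $y\mapsto F^r(\hat Y)-k^r(\hat Y)(y-\hat Y)$. By (5.9), at $y=Y^r$ this driver differs from $F^r$ by at most
$$(e^{1/2}-\tfrac32)\,r\,k^r(\hat Y)\le0.15\,r\,k^r(\hat Y).$$
So $\|\hat Y'-Y^r\|_\infty\le0.15r$ by (5.8). With $r':=(1-\frac1{15m})r$, we obtain $\|\hat Y'-Y^{r'}\|_\infty\le0.35r\le r'/2$.

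Start from $\hat Y=0$ and $r=r_0$. After $j$ steps, the distance to $Y$ is at most $4mr_0e^{-j/(15m)}$. Both $m$ and $\log(4mr_0/\epsilon_K)$ are $O(K)$, so $O(K^2)$ steps suffice. □

### 5.3 Proof of Lemma 3.6

Let $s:=1/(3\Lambda)$, $\ d^j:=\mathbf 1_{(\tau,1]}\nabla\mathcal J(w^j)$ and $\xi^j:=\xi^{d^j}$.

**Initial bounds.** Since $l''_{uu}\ge1$, we have $|w^0-u|\le|g|\mathbf 1_{[0,\tau]}$. For $t<\tau$, both $\int_0^tg^2$ and $[g]_t^2$ are at most $Z_t\le\zeta^2$. It follows that $|\xi^{w^0-u}|\le\zeta$ on all of $[0,1]$.

On $(\tau,1]$, both $w^0-u$ and $[w^0-u]$ vanish. By (2.2) and (2.3),
$$|d^0|\le|g|+3\Lambda\zeta.\tag{5.10}$$
Lemma 2.3 gives $\|g\|_\infty\le g_0+5\Lambda R$, and $3\Lambda\zeta\le\eta\le R$. So $\|d^0\|_\infty\le7\Lambda R$, and all the $w^j$ are bounded.

**Two recursions.** With $\mathcal H:=\mathcal H_{w^j,w^{j+1}}$, we have $d^{j+1}=\mathbf 1_{(\tau,1]}(I-s\mathcal H)d^j$. We claim that
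$$|d^{j+1}_t|\le(1-s)|d^j_t|+|\xi^j_t|+[d^j]_t,\tag{5.11}$$
$$[d^{j+1}]_t\le(1-s)[d^j]_t+|\xi^j_t|.\tag{5.12}$$
The first follows from (2.2), (2.3) and $1\le\bar l_{uu}\le\Lambda$.

For the second, fix $t$ and split $d^j=d'+d''$ with $d':=\mathbf 1_{[0,t]}d^j$. On $(t,1]$, inequality (2.3) gives $s|\mathcal Hd'|\le|\xi^j_t|$. For an event $E\in\mathcal F_t$, formula (2.2) shows that $\mathcal H(\mathbf 1_Ed'')=\mathbf 1_E\mathcal Hd''$ on $(t,1]$. The operator $I-s\mathcal H$ has norm at most $1-s$ on $\mathbb H^2$. Applying it to $\mathbf 1_Ed''$ for every such $E$ gives $[(I-s\mathcal H)d'']_t\le(1-s)[d^j]_t$. This proves (5.12).

**After $\tau$.** Let $\lambda:=42\Lambda^2$, and set
$$a_j:=\|e^{-\lambda t}d^j_t\|_\infty,\qquad b_j:=\|e^{-\lambda t}[d^j]_t\|_\infty .$$
Then $e^{-\lambda t}|\xi^j_t|\le a_j/\lambda$. By (5.11) and (5.12),
$$a_{j+1}+6\Lambda b_{j+1}\le\Big(1-s+\frac{7\Lambda}{\lambda}\Big)a_j+\big(6\Lambda(1-s)+1\big)b_j=\Big(1-\frac1{6\Lambda}\Big)(a_j+6\Lambda b_j).$$
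Since $a_0+6\Lambda b_0\le49\Lambda^2R$, the choice of $N_2$ gives
$$\|d^{N_2}\|_\infty\le49\Lambda^2R\,e^{\lambda-N_2/(6\Lambda)}\le\eta .$$

**Before $\tau$.** Write $w:=w^{N_2}$, and work on the event $\{t<\tau\}$. There $\xi^j_t=0$. By (5.10) and (5.12), $[d^j]_t\le4\Lambda\zeta(1-s)^j$. Hence
$$[w-u]_t\le[g]_t+s\sum_j[d^j]_t\le(1+4\Lambda)\zeta,\qquad|\xi^{w-u}_t|\le\zeta .$$
Also $w_t=w^0_t$, so $l'_u(t,w_t,X^u_t)+\alpha_tY^u_{t-}=0$. Subtract this from the formula for $\nabla\mathcal J(w)_t$. The difference $Y^w-Y^u$ is the process $y$ of (2.2) for $v=w-u$. By (2.3),
$$|\nabla\mathcal J(w)_t|\le\Lambda|\xi^{w-u}_t|+|y_t|\le3\Lambda(2+4\Lambda)\zeta\le18\Lambda^2\zeta=\eta .$$
This completes the proof. □

## 6 Conclusion

For scalar convex problems, an adapted step length brings the Newton method to its quadratic regime after $O((1+\chi)\mathcal K^3)$ iterations per scenario on average. The same line search handles Lipschitz costs with bounded controls, and hard capacity limits in storage problems.

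Several questions remain open. Our worst-case count in the supremum norm is still polynomial in $\Lambda$, and all our counts are polynomial in $\chi$. The proof of Proposition 3.2 uses the order of the real line and the absence of a controlled diffusion term. Finally, we have not analyzed time discretization or regression errors, and we report no numerical experiments.
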